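# Seeing Past the Sketch: Sharp Limits of Gradient Sketching below the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for data selection by gradient sketching take the sketch dimension $m$ to exceed the intrinsic dimension of the gradients. We determine what a smaller sketch reveals about the importance of individual samples.

(i) Consider ridge leverage scores at level $\kappa$, for gradients whose second moment has trace at most $D\kappa$. The smallest sketch that yields each score to relative error $\epsilon$ has dimension $\Theta(D\log^2(1/\epsilon)/\log^2D)$, for $D^{-c}\le\epsilon\le c$. The estimator runs in polynomial time. For every power-law spectrum, it needs only a vanishing fraction of the effective dimension.

(ii) Consider selecting $n$ samples from a pool with intrinsic dimension $d$, trace $\tau$ and noise level $\sigma$. For $\log d\lesssim m\le0.9d$ and large $n$, the minimax excess risk is of order
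$$\frac{\sigma^2d}{n}+\frac{\tau}{n}\min\Big\{1,\frac{d}{m\log^2d}\Big\}.$$
Thus enlarging the sketch from $\log d$ to $d/\log^2d$ changes the risk by only a constant factor.

The lower bounds hold for every data-independent linear sketch and every way of processing it.

## 1 Introduction

Finetuning gradients are expensive to store, so data selection methods often compress the gradient matrix $G\in\mathbb R^{N\times r}$ to a sketch $G\Gamma\in\mathbb R^{N\times m}$. Dong, Phan, Pan and Lei [1] analyze this practice. Their method, Sketchy Moment Matching, selects a coreset from the sketch and then finetunes all $r$ parameters on it. Their guarantee assumes that the gradients have intrinsic dimension $d$ and that $m\ge11d$. Such a sketch retains essentially the whole column space of $G$.

In applications, memory dictates $m$. When $m<d$, the sketch creates linear dependencies that the gradients do not have. A sample that alone carries some direction can then look like a combination of ordinary samples.

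> *Can a sketch smaller than the intrinsic dimension still tell which samples are irreplaceable?*

**A sketch resolves more than its own dimension.** Irreplaceability at scale $\kappa$ is measured by the ridge leverage score. Scores computed inside the sketch carry an implicit ridge, which confines them to scales whose effective dimension is below $m$ [3, 4]. We show that a different estimator reaches scales smaller by a factor of order $\log^2m$. It uses half of the sketch as a preconditioner, and the other half to estimate a polynomial of degree of order $\log m$ without bias.

**Beyond this factor, a direction can be hidden.** We construct a sample that carries a direction absent from all other samples, yet leaves the distribution of the whole sketch almost unchanged. Its remaining mass is shifted among the eigenspaces of the pool so that logarithmically many spectral moments stay fixed. An exact identity for Gaussian quadratic forms turns this into a total variation bound. The bound holds even when $m$ is 90% of the rank.

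Our contributions are the following.

- We estimate ridge leverage scores of arbitrary gradients below the implicit ridge of the sketch (Theorem 2.1).
- We prove a matching lower bound, which determines the required sketch dimension, including its dependence on accuracy (Theorem 2.2, Corollary 2.3).
- We determine the minimax risk of data selection from an undersized sketch, for the class of pools studied in [1] (Theorem 3.1).

### 1.1 Related Works

**Sketched leverage and influence.** Ridge leverage scores are a standard tool for subsampling [5, 6]. Hu, Hu, Ma and Zhao [2] show that plugging the sketch into the influence formula gives error $\epsilon$ when $m$ is of order $d_\kappa/\epsilon^2$, where $d_\kappa$ is the effective dimension. They also show that this size is necessary for that estimator in the worst case. LeJeune et al. [3] prove that a sketched inverse acts like an unsketched inverse with a larger ridge, and [4] develops this for influence functions. Retuning the ridge therefore reaches only levels with $d_\kappa<m$.

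Other recent work debiases sketched ridge regression [7] or filters many small Hessian sketches [8]. Our results concern a single sketch with $m<d_\kappa$, and our lower bounds cover all estimators.

**Polynomial methods.** The closest work in technique is that of Kong and Valiant [9, 10]. They estimate spectral functionals from fewer samples than dimensions by combining polynomial approximation with unbiased chain statistics. We take this strategy from them. Their analysis assumes a bounded spectrum and loses a factor $L^{O(L)}$ at degree $L$. We remove the spectral assumption by preconditioning and reduce the loss to $C^L$ in the Gaussian setting, as the sharp rate requires. Efficient evaluation uses the subset recursion of color coding [11].

Pairing Chebyshev approximation with a moment-matching lower bound follows Wu and Yang's treatment of support size [12], whose rate has the same factor $\log^2(1/\epsilon)$. Matching spectral moments also appears in query lower bounds [13]. A squared-logarithm saving was recently obtained for quantum spectrum estimation [14].

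**Data selection.** For $m\ge11d$, [1, Theorem 3.1] states the bound $O(c_S(\sigma^2m+\tau)/n)$ for coresets satisfying an eigenvalue condition and a moment-matching condition with constant $c_S$. The flat part of our upper bound uses length-squared sampling [15] with sketched lengths. Its analysis uses an exchangeability argument as in [16], together with an online-to-batch argument. The main new statements are that this simple method is optimal up to $m\asymp d/\log^2d$, and the exact gain beyond that point. We use no theorem of [1].

### 1.2 Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\asymp$ hide such constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $(J)_q=J(J-1)\cdots(J-q+1)$, and $\mathsf T_s$ for the Chebyshev polynomial of degree $s$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries.

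The rows of $G$ are $g_i^\top$. Let $\Sigma=G^\top G/N$ and $K=GG^\top/N$. Let $\mathrm{tail}_k$ be the sum of all but the $k$ largest eigenvalues of $\Sigma$. The ridge leverage scores and the effective dimension are
$$\ell_i(\kappa)=\tfrac1N g_i^\top(\Sigma+\kappa I)^{-1}g_i=[K(K+\kappa I)^{-1}]_{ii},\qquad d_\kappa=\sum_i\ell_i(\kappa)\le k+\frac{\mathrm{tail}_k}{\kappa}.$$

## 2 Scoring Samples from a Sketch

A *sketch of dimension $m$* is the pair $(\Gamma,G\Gamma)$, where $\Gamma\in\mathbb R^{r\times m}$ is drawn from any distribution that does not depend on $G$. For Gaussian $\Gamma$, the columns of $G\Gamma/\sqrt N$ are independent $\mathcal N(0,K)$ vectors.

### 2.1 Go below the Implicit Ridge via Unbiased Polynomials

The starting point is the variational formula
$$\kappa\,\ell_i(\kappa)=\min_{u\in\mathbb R^N}f(u),\qquad f(u)=u^\top Ku+\kappa\|u-e_i\|^2.\tag{1}$$
Given a preconditioner and an initial point, this minimum is approximated by a polynomial in $K$. We estimate the polynomial by substituting an independent batch estimate for each occurrence of $K$. Below, $C_0$ is the absolute constant of Lemma A.2.

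**Algorithm 2.1 (Scores below the implicit ridge).**

*Input:* $G\Gamma$, an index $i$, and levels $0<\kappa\le\rho$.

1. Let $L=\lfloor0.01\log m\rfloor$. Let $\widehat K_0$ average $xx^\top$ over the first $\lceil m/2\rceil$ columns $x$ of $G\Gamma/\sqrt N$. Define $\widehat K_1,\dots,\widehat K_L$ likewise from disjoint batches of $b=\lfloor m/(2L)\rfloor$ remaining columns.
2. Set $P=\widehat K_0+\rho I$, $R=(C_0P)^{-1/2}$ and $u_0=\rho P^{-1}e_i$.
3. Set $\underline a=\kappa/(C_0^2\rho)$, $s=\lceil2/\sqrt{\underline a}\rceil$ and $t=\lfloor L/s\rfloor$. If $t=0$, output $0$. Otherwise define coefficients $q_l$ by
$$p(a)=\Big(\frac{1-\mathsf T_s(1-2a)}{2s^2a}\Big)^t=1-\sum_{l=0}^{L-2}q_la^{l+1}.$$
4. For $j\in[L]$, set $\widehat A_j=R(\widehat K_j+\kappa I)R$ and $\widehat v_j=R((\widehat K_j+\kappa I)u_0-\kappa e_i)$. Let $\widehat M_l$ be the average of $\widehat v_{j_0}^\top\widehat A_{j_1}\cdots\widehat A_{j_l}\widehat v_{j_{l+1}}$ over all ordered tuples of distinct indices in $[L]$.

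*Output:* $\widehat\ell_i=\kappa^{-1}\big(u_0^\top\widehat K_1u_0+\kappa\|u_0-e_i\|^2-\sum_lq_l\widehat M_l\big)$.

**Theorem 2.1 (Main result I: estimation; Appendix A).** *Let $m\ge C$, $k=\lfloor m/16\rfloor$, and let $\Gamma$ be Gaussian. For every $G$, every $i$, every $\rho\ge\mathrm{tail}_k/k$ and every $0<\kappa\le\rho$, with probability at least $1-m^{-1/2}$,*
$$|\widehat\ell_i-\ell_i(\kappa)|\le C\,m^{-c\sqrt{\kappa/\rho}}\;\ell_i(\kappa).$$

The bound does not depend on $N$, $r$ or the top $k$ eigenvalues. Up to a constant-factor change of $m$, the level $\mathrm{tail}_k/k$ is the implicit ridge of the sketch. The theorem gives any fixed accuracy at $\kappa\asymp\rho/\log^2m$.

For example, suppose the eigenvalues are $j^{-\beta}$ with $\beta>1$. Then $\rho$ can be taken of order $m^{-\beta}$, while $d_\kappa$ is of order $\kappa^{-1/\beta}$. A sketch of dimension $O(d_\kappa/\log^{2/\beta}d_\kappa)$ therefore suffices, with a constant depending on $\beta$ and the accuracy.

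**Remark 2.1 (Computational cost).** Put $V_{\{j\}}=\widehat v_j$, and $V_{\mathcal J}=\sum_{j\in\mathcal J}\widehat A_jV_{\mathcal J\setminus j}$ for larger $\mathcal J\subseteq[L]$. Then
$$(L)_{l+2}\,\widehat M_l=\sum_{|\mathcal J|=l+1}\ \sum_{j\notin\mathcal J}\widehat v_j^\top V_{\mathcal J}.$$
There are $2^L\le m^{0.01}$ subsets, so the algorithm runs in time polynomial in $N$ and $m$.

### 2.2 No Linear Sketch Resolves More

Say that *dimension $m$ achieves accuracy $\epsilon$ at ratio $D$* if the following holds. For all $N,r,\kappa$, there are a sketch of dimension $m$ and an estimator such that
$$\Pr\big[|\widehat\ell_i-\ell_i(\kappa)|\le\epsilon\,\ell_i(\kappa)\big]\ge\tfrac23\quad\text{for every $i$ and every $G$ with }\operatorname{tr}\Sigma\le D\kappa.$$

**Theorem 2.2 (Main result II: impossibility; Appendix B).** *Let $m\ge C$ and $D\ge Cm$. Dimension $m$ does not achieve accuracy $c\,m^{-C\sqrt{m/D}}$ at ratio $D$, even for matrices of rank at most $1.1m$.*

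**Corollary 2.3 (Optimal sketch dimension).** *For $D\ge C$ and $D^{-c}\le\epsilon\le c$, the least dimension that achieves accuracy $\epsilon$ at ratio $D$ is*
$$m^*\asymp D\,\frac{\log^2(1/\epsilon)}{\log^2D}.$$

*Proof.* Take $m=\lceil\beta D\log^2(1/\epsilon)/\log^2D\rceil$ for a constant $\beta$, so that $\log m\asymp\log D$. The restriction $\epsilon\ge D^{-c}$ makes $m/D$ as small a constant as needed. For large $\beta$, Theorem 2.1 with $\rho=D\kappa/k$ gives error $C\epsilon^{c\sqrt\beta}\le\epsilon$. For small $\beta$, Theorem 2.2 rules out error $c\sqrt\epsilon$, which exceeds $\epsilon$ when $\epsilon$ is small. Achievability is monotone in $m$. ∎

Hence the effective dimension alone does not decide what an undersized sketch can do. Some spectra allow $m=o(d_\kappa)$, while others defeat every estimator at $m\ge0.9d_\kappa$.

## 3 Data Selection below the Intrinsic Dimension

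**Finetuning.** We use the linearized model of [1]:
$$y=G\theta_*+z,\qquad\|\theta_*\|\le1,\qquad\mathbb Ez=0,\qquad\mathbb Ezz^\top\preceq\sigma^2I.$$
The noise is independent of the sketch and the selection. The excess risk is $\mathrm{ER}(\theta)=(\theta-\theta_*)^\top\Sigma(\theta-\theta_*)$. Let $\mathcal G(d,\tau)$ consist of all $G\in\mathbb R^{N\times r}$ with
$$\operatorname{tr}\Sigma\le\tau,\qquad\mathrm{tail}_d\le\operatorname{tr}\Sigma/N.$$
The second condition says that the intrinsic dimension of [1, Assumption 2.3] is at most $d$.

**Data selection.** A *scheme* consists of three parts, all of which may know $d,\tau,\sigma$:

- a sketch of dimension $m$;
- a randomized selector that maps the sketch to $S\subseteq[N]$ with $|S|\le n$;
- a learner that sees $G$, $S$ and $y_S$.

A scheme has risk at most $\varepsilon$ if, for every $G\in\mathcal G(d,\tau)$, the following event has probability at least $0.9$ over $\Gamma$: $\mathbb E[\mathrm{ER}\mid\Gamma]\le\varepsilon$ for all admissible $\theta_*$ and noise laws. Let $\mathfrak R$ be the infimum of such $\varepsilon$ over all schemes.

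**Theorem 3.1 (Main result III: minimax risk; Appendix C).** *Suppose*
$$d\ge C,\quad C\log d\le m\le0.9d,\quad n\ge\max\{Cd\log d,\ \sigma^2d^2/\tau\},\quad N\ge10n,\quad r\ge4d.$$
*Then*
$$\mathfrak R\asymp\underbrace{\frac{\sigma^2d}{n}}_{\textbf{variance}}+\underbrace{\frac{\tau\psi}{n}}_{\textbf{bias}},\qquad\psi=\min\Big\{1,\frac d{m\log^2d}\Big\}.$$
*Algorithm 3.1 attains the upper bound. The lower bound holds already for matrices of rank at most $d$.*

**Algorithm 3.1 (Selection from an undersized sketch).**

1. Draw a Gaussian $\Gamma$. Set $\kappa=C_1\tau\psi/d$ and $\mu=200\kappa d$, where $C_1$ is a large absolute constant.
2. If $\psi=1$, put $w_i=2\|\Gamma^\top g_i\|^2/m$. Otherwise run Algorithm 2.1 on three disjoint groups of $m'=\lfloor m/3\rfloor$ columns, with $\rho=\tau/\lfloor m'/16\rfloor$, and put
$$w_i=2\min\big\{\|\Gamma^\top g_i\|^2/m,\ \kappa N\max\{0,\widehat\ell_i^{(1)},\widehat\ell_i^{(2)},\widehat\ell_i^{(3)}\}\big\}.$$
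3. Let $p_i=(\mu+w_i)/\sum_j(\mu+w_j)$. Include each $i$ in $S_0$ independently with probability $\pi_i=\min\{1,np_i/4\}$. If $|S_0|>n/2$, reset $S_0=\emptyset$.
4. Draw $i_1,i_2,\dots$ independently from $p$, and let $S_t=S_0\cup\{i_1,\dots,i_t\}$. With $n'=\lfloor n/4\rfloor$, choose $t$ uniformly in $\{n',\dots,2n'-1\}$.

*Output:* $S=S_t$ and the unweighted ridge estimate $(G_S^\top G_S+\mu I)^{-1}G_S^\top y_S$.

**Remark 3.1 (The bias is caused by the sketch).** If $\operatorname{rank}G\le d\le m$, a Gaussian sketch almost surely has the same column space as $G$. The selector can then choose a row basis, and the noiseless risk is zero. At $m=0.9d$, the noiseless minimax risk is still of order $\tau/(n\log^2d)$.

**Remark 3.2 (Moment matching in the full space).** On its success event, the proof gives $\Sigma\preceq32\,G_S^\top G_S/|S|+3\kappa I$; see (7). So the moment-matching inequality that [1] imposes in $\mathbb R^m$ holds in all of $\mathbb R^r$, up to a ridge term.

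## 4 Discussion, Limitations, and Future Directions

A sketch of dimension $m$ resolves leverage scores down to its implicit ridge divided by $\log^2m$, and in the worst case no further. The same factor determines the risk of data selection below the intrinsic dimension.

The results concern rates. The constants are large and unoptimized, and we claim no practical speedup. The lower bounds apply to data-independent linear sketches. They do not cover methods that revisit the full gradients or multiply by $G^\top$. Theorem 3.1 concerns the linearized model. Two questions remain open here: how the bias vanishes as $m/d\to1$, and whether sparse sketches attain Theorem 2.1.

## A Proofs for Section 2.1

We use two standard facts, which follow from Gaussian comparison and concentration [17]. Each holds with probability at least $1-2e^{-x^2/2}$.

- The singular values of an $a\times b$ Gaussian matrix with $a\ge b$ lie within $\sqrt b+x$ of $\sqrt a$.
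- For fixed $X$ and a Gaussian $\Gamma$ with $a$ columns, $\|X\Gamma\|\le\|X\|_F+(\sqrt a+x)\|X\|$.

### A.1 Upper Bounding the Variance of a Chain

The next lemma is used in both the upper and the lower bounds.

**Lemma A.1.** *Let $0\preceq B\preceq I$. Let $\Delta_1,\dots,\Delta_J$ be independent copies of $\frac1b\sum_{k\le b}x_kx_k^\top-B$, where the $x_k$ are i.i.d. $\mathcal N(0,B)$. For $1\le q\le J$ and fixed matrices $F_1,\dots,F_{q-1}$ of norm at most one, let*
$$Y=\frac1{(J)_q}\sum_{j_1,\dots,j_q\ \mathrm{distinct}}\Delta_{j_1}F_1\Delta_{j_2}\cdots F_{q-1}\Delta_{j_q}.$$
*Then for all fixed $u,v$,*
$$\mathbb E(u^\top Yv)^2\le\frac{2q\,(\operatorname{tr}B+2q)^{q-1}}{(J)_q\,b^q}\,\|B^{1/2}u\|^2\|B^{1/2}v\|^2.$$

*Proof.* Two chains are uncorrelated unless they use the same set of indices. In that case each $\Delta_j$ occurs exactly twice, and
$$\mathbb E\,\Delta_{\alpha\beta}\Delta_{\gamma\delta}=(B_{\alpha\gamma}B_{\beta\delta}+B_{\alpha\delta}B_{\beta\gamma})/b.$$
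So $(J)_q\,b^q\,\mathbb E(u^\top Yv)^2$ is a sum of $2^qq!$ contractions. They are indexed by an order and an orientation of the $q$ factors in the second chain.

Represent each factor by two vertices, one for each matrix index. Each vertex carries a copy of $B$. Each chain contributes $q-1$ edges joining its consecutive factors, and each edge carries some $F_l$ or its transpose.

The resulting graph consists of two paths, possibly single vertices, and some cycles. The four path ends carry $u,u,v,v$, so the paths together contribute at most $\|B^{1/2}u\|^2\|B^{1/2}v\|^2$ in absolute value. Each cycle is a trace containing $B$ and contributes at most $\operatorname{tr}B$.

Now build the second chain one factor at a time. There are $2q$ choices for its first oriented factor. Each later step has at most $2q$ choices and adds one edge at the current exit vertex. That vertex is an endpoint of a path in the current graph. A cycle closes only if the new edge goes to the other endpoint, so at most one choice closes a cycle. Therefore
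$$\sum(\operatorname{tr}B)^{\#\text{cycles}}\le2q(\operatorname{tr}B+2q)^{q-1}.\qquad∎$$

### A.2 Preconditioning

**Lemma A.2.** *In the setting of Theorem 2.1, let $Q(u,\alpha)=u^\top Ku+\rho\|u-\alpha e_i\|^2$, and define $\widehat Q$ with $\widehat K_0$ in place of $K$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-Ce^{-cm}$,*
$$C_0^{-1}Q(u,\alpha)\le\widehat Q(u,\alpha)\le C_0Q(u,\alpha)\quad\text{for all }u\in\mathbb R^N,\ \alpha\in\mathbb R.$$

*Proof.* Write $G/\sqrt N=X_1+X_2$, where $X_1$ is the best approximation of rank at most $2k$. Then $\|X_2\|^2\le\mathrm{tail}_k/k\le\rho$ and $\|X_2\|_F^2\le k\rho$. Let $E$ be the span of $g_i$ and the rows of $X_1$, so $\dim E\le2k+1$.

Let $\Gamma_0$ be the first $\lceil m/2\rceil$ columns of $\Gamma$, divided by $\sqrt{\lceil m/2\rceil}$. By the two Gaussian facts, with probability at least $1-Ce^{-cm}$,
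$$\tfrac13\|w\|\le\|\Gamma_0^\top w\|\le2\|w\|\ \ \text{for all }w\in E,\qquad\|X_2\Gamma_0\|\le3\sqrt\rho.$$
Put $x=u-\alpha e_i$ and $w=\alpha g_i/\sqrt N+X_1^\top x\in E$. Then
$$Q=\|w+X_2^\top x\|^2+\rho\|x\|^2,\qquad\widehat Q=\|\Gamma_0^\top(w+X_2^\top x)\|^2+\rho\|x\|^2.$$
By the triangle inequality, both are within absolute constant factors of $\|w\|^2+\rho\|x\|^2$. ∎

### A.3 Proof of Theorem 2.1

Write $\ell=\ell_i(\kappa)$. Since $t\ge L/s-1$ and $s\le3/\sqrt{\underline a}$, we have $4^{-t}\le Cm^{-c\sqrt{\kappa/\rho}}$. If $t=0$, the output $0$ has relative error at most $1=4^{-t}$, and the claim holds. So assume $t\ge1$, which implies $\rho/\kappa\le s^2\le L^2$.

Condition on the first half of the sketch, and assume the event of Lemma A.2. Put $A=R(K+\kappa I)R$ and $B=RKR$. The case $\alpha=0$ of the lemma gives $K+\rho I\preceq R^{-2}\preceq C_0^2(K+\rho I)$. Hence
$$\underline aI\preceq A\preceq I,\qquad0\preceq B\preceq I,\qquad\operatorname{tr}B\le d_\rho\le2k\le m.$$

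**The initial point.** Let $u_*=\kappa(K+\kappa I)^{-1}e_i$ be the minimizer in (1). Then $Q(u_*,1)\le(\rho/\kappa)f(u_*)=\rho\ell$. Since $u_0$ minimizes $\widehat Q(\cdot,1)$, the lemma gives $Q(u_0,1)\le C_0^2\rho\ell$. Define
$$\delta=R^{-1}(u_0-u_*),\qquad\bar u=R^{-1}u_0,\qquad v=A\delta=R((K+\kappa I)u_0-\kappa e_i).$$
Then
$$\|v\|^2\le\|\delta\|^2\le2C_0^2\big(Q(u_0,1)+Q(u_*,1)\big)\lesssim\rho\ell,\qquad\|B^{1/2}\bar u\|^2=u_0^\top Ku_0\lesssim\rho\ell.\tag{2}$$

**Bias.** The batches are independent and $f(u_0)=\kappa\ell+\delta^\top A\delta$. Therefore
$$\mathbb E[\kappa\widehat\ell_i]=f(u_0)-\sum_lq_l\,v^\top A^lv=\kappa\ell+\delta^\top Ap(A)\delta.$$
On $[\underline a,1]$, the base of the power defining $p$ lies between $0$ and $1/(s^2a)\le\underline a/(4a)$. So $0\le ap(a)\le\underline a\,4^{-t}$ there. By (2), the bias of $\kappa\widehat\ell_i$ is at most $C4^{-t}\kappa\ell$.

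**Variance.** Let $\Delta_j=R(\widehat K_j-K)R$. Then $\widehat A_j=A+\Delta_j$ and $\widehat v_j=v+\Delta_j\bar u$.

Expand $\widehat M_l-v^\top A^lv$ according to the nonempty set of positions that contribute a $\Delta$. There are at most $2^L$ such sets. A set of size $q$ gives a term of the form in Lemma A.1, with $J=L$ and with powers of $A$ as the fixed matrices. Each end vector is $\bar u$ or a power of $A$ applied to $v$.

We have $(L)_q\ge(L/e)^q$, $Lb\ge m/4$ and $\operatorname{tr}B+2q\le3m$. By (2), each term has second moment at most $CL(12e)^L(\rho\ell)^2/m$. The same bound covers the fluctuation $\bar u^\top\Delta_1\bar u$ of $u_0^\top\widehat K_1u_0$.

The coefficients of $\mathsf T_s(1-2a)$ alternate in sign, so their absolute values sum to $\mathsf T_s(3)\le6^s$. Thus $\sum_l|q_l|\le6^{st}\le6^L$. By the triangle inequality in $L^2$, the standard deviation of $\widehat\ell_i$ is at most
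$$C\,\frac{100^L}{\sqrt m}\cdot\frac\rho\kappa\,\ell\le Cm^{-0.45}\ell.$$
By Chebyshev's inequality, the fluctuation is at most $Cm^{-0.1}\ell$ except with probability $m^{-0.7}$. Adding the bias and the failure probability of Lemma A.2 proves the theorem. ∎

## B Proofs for Section 2.2

In this appendix and in Section C.2, $m$ is large, and we set
$$L=\lceil300\log m\rceil,\qquad J=\lceil1.05m\rceil.$$
For $0<\alpha\le1/4$, define the nodes
$$a_0=0,\qquad a_j=\alpha+(1-\alpha)\sin^2\frac{(j-1)\pi}{2(L-1)}\quad(1\le j\le L).$$
Let $\omega_1,\dots,\omega_L$ be the Lagrange extrapolation weights at zero. They satisfy
$$\varphi(0)=\sum_{j=1}^L\omega_j\varphi(a_j)\quad\text{for all polynomials $\varphi$ of degree less than }L.\tag{3}$$
In particular $\sum_j\omega_j=1$. The weights alternate in sign, and the nodes are the Chebyshev extrema of $[\alpha,1]$. Applying (3) to the rescaled $\mathsf T_{L-1}$ gives
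$$\|\omega\|_1=\mathsf T_{L-1}\Big(\frac{1+\alpha}{1-\alpha}\Big)\le\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^{L-1}\le e^{3L\sqrt\alpha}.\tag{4}$$

### B.1 Hiding a Direction

**Proposition B.1.** *Let $A\succeq0$ be diagonal, with entries $a_0,\dots,a_L$ in coordinates $0,\dots,L$. Suppose its other coordinates include a second copy of each of $a_1,\dots,a_L$, and $J$ further entries equal to $1$.*

*Let $Z$ be a Gaussian matrix with $m$ columns, let $W=Z^\top AZ$, and let $\xi$ be an independent standard Gaussian vector. For $\nu\in\mathbb R_{\ge0}^{L+1}$, put*
$$g_\nu=\sum_{j=0}^L\sqrt{\nu_j}\,e_j+A^{1/2}\xi.$$
*Suppose $\nu'=\nu+t(1,-\omega_1,\dots,-\omega_L)$ is nonnegative and $0\le t\|\omega\|_1\le m$. Then the laws of $(W,Z^\top g_\nu)$ and $(W,Z^\top g_{\nu'})$ are within $m^{-2}$ in total variation.*

*Proof.* For $0\le s\le t$, let $\nu(s)=\nu+s(1,-\omega)$ and $x_s=\sum_j\sqrt{\nu_j(s)}\,Z^\top e_j$.

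**Step 1: the characteristic function.** For a real symmetric $M$, put $U(a)=(I-2\mathrm iaM)^{-1}$. For $\gamma\sim\mathcal N(0,I_m)$, Gaussian integration gives
$$\frac{\mathbb E\,e^{\mathrm ia\gamma^\top M\gamma+\mathrm i\zeta^\top\gamma}}{\mathbb E\,e^{\mathrm ia\gamma^\top M\gamma}}=e^{-\zeta^\top U(a)\zeta/2},\qquad\frac{\mathbb E[\gamma\gamma^\top e^{\mathrm ia\gamma^\top M\gamma}]}{\mathbb E\,e^{\mathrm ia\gamma^\top M\gamma}}=U(a).\tag{5}$$
Let $\mathcal E_s=\exp(\mathrm i\operatorname{tr}(MW)+\mathrm i\zeta^\top x_s)$. The rows of $Z$ are independent, so the first identity gives
$$\partial_s\mathbb E\,\mathcal E_s=-\tfrac12\,\zeta^\top\Psi\zeta\;\mathbb E\,\mathcal E_s,\qquad\Psi=U(0)-\sum_j\omega_jU(a_j).$$
Put $Y=I-U(1)$. Iterating the resolvent identity $U(a)=U(1)+(1-a)YU(a)$ yields
$$U(a)=\sum_{l<L}(1-a)^lY^lU(1)+(1-a)^LY^LU(a).$$
The sum is a polynomial in $a$ of degree less than $L$. By (3), it cancels in $\Psi$, leaving
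$$\Psi=Y^L\Big(I-\sum_j\omega_j(1-a_j)^LU(a_j)\Big).$$

**Step 2: a random matrix representing $\Psi$.** Let $\gamma'_1,\dots,\gamma'_L$ be the rows of $Z$ at the second copies of the nodes. Let $\gamma''_1,\dots,\gamma''_J$ be the rows at the further entries equal to $1$. Define
$$H=\frac1{(J)_L}\sum_{k_1,\dots,k_L\text{ distinct}}\ \prod_{l=1}^L\big(I-\gamma''_{k_l}\gamma''^\top_{k_l}\big),\qquad H'=I-\sum_j\omega_j(1-a_j)^L\gamma'_j\gamma'^\top_j.$$
None of these rows enters $x_s$. By independence and the second identity in (5), $\mathbb E[HH'\mathcal E_s]=\Psi\,\mathbb E\,\mathcal E_s$. Hence
$$\mathbb E\varphi(W,x_t)-\mathbb E\varphi(W,x_0)=\frac12\int_0^t\mathbb E\big\langle HH',\nabla_x^2\varphi(W,x_s)\big\rangle\,ds\tag{6}$$
holds for $\varphi(W,x)=e^{\mathrm i\operatorname{tr}(MW)+\mathrm i\zeta^\top x}$. By Fourier inversion, it holds for every Schwartz function $\varphi$.

**Step 3: this matrix is small.** Apply Lemma A.1 to each entry of $H$, with $B=I_m$, $b=1$ and $q=L$. This gives
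$$\mathbb E\|H\|_F^2\le2Lm\Big(\frac{m+2L}{J-L}\Big)^L\le2Lm\,(0.96)^L\le m^{-10}.$$
Also $\mathbb E\|H'\|^2\lesssim m^2\|\omega\|_1^2$, and $H'$ is independent of $H$. So $\mathbb E\|HH'\|_F^2\lesssim m^{-8}\|\omega\|_1^2$.

**Step 4: smoothing.** Given $Z$, the vector $Z^\top A^{1/2}\xi$ has law $\mathcal N(0,W)$. Let $\chi$ be smooth and compactly supported in $\{W\succ0\}\times\mathbb R^m$, with $|\chi|\le1$. Put
$$\varphi(W,x)=\mathbb E_\gamma\,\chi(W,x+W^{1/2}\gamma).$$
This is a Schwartz function, and $\mathbb E\varphi(W,x_s)=\mathbb E\chi(W,Z^\top g_{\nu(s)})$. Its Hessian in $x$ is $\mathbb E_\gamma[\chi\cdot W^{-1/2}(\gamma\gamma^\top-I)W^{-1/2}]$. Therefore
$$|\langle HH',\nabla_x^2\varphi\rangle|\le\sqrt2\,\|HH'\|_F\,\|W^{-1}\|.$$
The matrix $W$ dominates a standard Wishart matrix $W_0$ with $J$ degrees of freedom. The inverse Wishart moment formula [18] gives
$$\mathbb E\|W^{-1}\|^2\le\mathbb E\operatorname{tr}W_0^{-2}=\frac{m(J-1)}{(J-m)(J-m-1)(J-m-3)}\le1.$$
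By Cauchy–Schwarz, the right side of (6) is $O(t\|\omega\|_1m^{-4})=O(m^{-3})$. Since $W\succ0$ almost surely, taking the supremum over $\chi$ proves the claim. ∎

### B.2 Reducing Any Sketch to a Gaussian Sketch

We may assume that $\Gamma$ has orthonormal columns. Indeed, replacing it by an orthonormal basis of an $m$-dimensional space containing its range loses no information.

Our instances have the form $G=G_0\Xi/\sqrt r$, where $\Xi$ is an independent Gaussian matrix with $r$ columns. Then $Z=\Xi\Gamma$ is Gaussian and independent of $(\Gamma,G_0)$. So the sketch amounts to $G_0Z$ together with independent randomness.

### B.3 Proof of Theorem 2.2

Take $\alpha=\kappa=2m/D$ and $t=m/\|\omega\|_1$. Let $A$ have exactly the $1+2L+J\le1.1m$ entries required in Proposition B.1. With $\omega^\pm$ the positive and negative parts of $\omega$, set
$$\nu=(0,t\omega^+),\qquad\nu'=(t,t\omega^-).$$
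The first row of $G_0$ is $g=g_\nu$ under one hypothesis and $g=g_{\nu'}$ under the other. The remaining rows are i.i.d. $\mathcal N(0,A)$.

Given $Z$ and the first row, the sketches of the remaining rows are i.i.d. $\mathcal N(0,W)$. By Proposition B.1, the two laws of the whole sketch are within $m^{-2}$ in total variation, for every $N$.

Let $r\to\infty$ and then $N\to\infty$. In probability, $\operatorname{tr}\Sigma\to\operatorname{tr}A\le1.1m<D\kappa$ and
$$\kappa N\ell_1(\kappa)\to X=\alpha\,g^\top(A+\alpha I)^{-1}g.$$
Under each hypothesis, $X$ has mean at most $3m$ and variance $O(m)$. The two means differ by
$$t\Big(1-\sum_j\frac{\alpha\,\omega_j}{a_j+\alpha}\Big)=t\prod_{j=1}^L\frac{a_j}{a_j+\alpha}.$$
To verify this identity, let $\varphi$ be the polynomial of degree less than $L$ interpolating $1/(a+\alpha)$ at $a_1,\dots,a_L$. Then $1-(a+\alpha)\varphi(a)=\prod_j\frac{a_j-a}{a_j+\alpha}$. Set $a=0$ and use (3).

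Since $a_j\ge\max\{\alpha,(j-1)^2/L^2\}$, we have $\sum_j\alpha/a_j\le1+2L\sqrt\alpha$. Together with (4), the gap between the means is at least $m\eta$, where
$$\eta=e^{-1-5L\sqrt\alpha}\ge c\,m^{-C\sqrt{m/D}}.$$
The assumption $D\ge Cm$ ensures $\eta\ge m^{-1/4}$. So for suitably large $N$ and $r$, with probability $1-o(1)$, the instance is admissible and $\kappa N\ell_1(\kappa)$ lies within $m\eta/8$ of the corresponding mean of $X$.

An estimate with relative error $\eta/20$ adds at most $m\eta/5$ to this deviation. Thresholding at the midpoint of the means would then identify each hypothesis with probability at least $2/3-o(1)$. This contradicts the total variation bound. ∎

## C Proofs for Section 3

### C.1 Upper Bound in Theorem 3.1

Put $\lambda=\mu/n$ and $h_i=\kappa N\ell_i(\kappa)\le\|g_i\|^2$. The assumptions give $\lambda\le\kappa$ and $\mu\ge\tau/d$. Hence $d_\kappa\le d_\lambda\le2d$.

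For any set $S$, let $M_S=G_S^\top G_S+\mu I$. Since $G_S^\top G_S\preceq N\Sigma$,
$$\mathrm{df}(S):=\sum_{i\in S}g_i^\top M_S^{-1}g_i\le d+N\,\mathrm{tail}_d/\mu\le2d.$$

**The event over $\Gamma$.** Call $i$ *bad* if $w_i<h_i$, and *good* otherwise. We claim that
$$\Pr[i\text{ is bad}]=o(1/d)\ \text{ uniformly in }i,\qquad\mathbb E\,\tfrac1N\textstyle\sum_iw_i\le7\kappa d.$$
If $\psi=1$, this follows from $\Pr[\chi_m^2<m/2]\le e^{-m/16}$ and $\mathbb Ew_i=2\|g_i\|^2$.

Otherwise $m>d/\log^2d$ and $\kappa/\rho\asymp C_1/\log^2d$. For large $C_1$, Theorem 2.1 gives each of the three estimates relative error at most $1/2$, except with probability $O(m^{-1/2})$. The estimates are independent, so $i$ is bad with probability $O(m^{-3/2})=o(1/d)$.

When all three estimates succeed, $w_i\le3h_i$. On the complement, use $w_i\le2\|\Gamma^\top g_i\|^2/m$ and Cauchy–Schwarz. This gives $\mathbb Ew_i\le3h_i+Cm^{-1/4}\|g_i\|^2$. The average over $i$ is at most $6\kappa d+Cm^{-1/4}\tau\le7\kappa d$, which proves the claim.

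By Markov's inequality, with probability at least $0.9$,
$$\tfrac1N\textstyle\sum_iw_i\le\mu,\qquad\sum_{i\text{ bad}}\ell_i(\lambda)\le\tfrac12.$$
Fix such a $\Gamma$. The second inequality implies $\frac1N\sum_{i\text{ bad}}g_ig_i^\top\preceq\frac12(\Sigma+\lambda I)$. With $\Sigma'=\frac1N\sum_{i\text{ good}}g_ig_i^\top$, we obtain
$$\Sigma\preceq2\Sigma'+\lambda I,\qquad p_i\ge\frac{\mu+w_i}{2\mu N}.$$

**The first stage.** We use the following case of [19, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le\beta\le c$. Suppose $\sum\mathbb EX_i^2\preceq\beta V$ with $0\preceq V\preceq I$. Then
$$\Pr\big[\lambda_{\max}(\textstyle\sum_iX_i)\ge\tfrac14\big]\le4(1+\operatorname{tr}V)e^{-c/\beta}.$$

For good $i$, let $v_i=(\Sigma+\kappa I)^{-1/2}g_i/\sqrt N$. Let $X_i=(1-\mathbf 1_{i\in S_0}/\pi_i)v_iv_i^\top$, with $S_0$ taken before any reset. If $\pi_i=1$ then $X_i=0$. Otherwise
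$$\|v_i\|^2/\pi_i\le8\mu/(\kappa n)=1600d/n=:\beta.$$
So the inequality applies with $V=\Sigma(\Sigma+\kappa I)^{-1}$. A reset has probability at most $e^{-cn}$. Thus, except with probability $Cde^{-cn/d}\le1/(nd)$,
$$\frac1N\sum_{i\in S_0\text{ good}}\frac{g_ig_i^\top}{\pi_i}\succeq\Sigma'-\frac{\Sigma+\kappa I}4\succeq\frac{\Sigma-3\kappa I}4.$$
Since $N\pi_i\ge n/8$, this yields
$$\Sigma+\kappa I\preceq\frac{32}nG_{S_0}^\top G_{S_0}+4\kappa I\preceq\frac{32\kappa}\mu M_{S_0}.\tag{7}$$
Consequently, for every good $i$ and every $S\supseteq S_0$,
$$1+g_i^\top M_S^{-1}g_i\le1+32h_i/\mu\le64Np_i.\tag{8}$$

For any $S$, the ridge risk is at most $\tau+\sigma^2\tau/\mu\le d(\mu+\sigma^2)$. The exceptional event therefore contributes at most $(\mu+\sigma^2)/n$. From now on, fix $S_0$ satisfying (7).

**The second stage.** Let $b_S=\mu M_S^{-1}\theta_*$, so that $\|b_S\|\le1$. The estimation error is $-b_S+M_S^{-1}G_S^\top z_S$. Using $\Sigma\preceq2\Sigma'+\lambda I$,
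$$\mathbb E_z\mathrm{ER}\le\frac2N\sum_{i\text{ good}}\big[(g_i^\top b_S)^2+\sigma^2g_i^\top M_S^{-1}g_i\big]+\frac{\mu+\sigma^2\mathrm{df}(S)}n.$$
The terms with $i\in S$ contribute at most $2(\mu+2\sigma^2d)/N$. It remains to treat good $i\notin S$.

For the bias, let $\Phi(S)=\mu\,\theta_*^\top M_S^{-1}\theta_*\in[0,1]$. For $i\notin S$, the Sherman–Morrison formula gives
$$\Phi(S)-\Phi(S\cup\{i\})=\frac{(g_i^\top b_S)^2}{\mu(1+g_i^\top M_S^{-1}g_i)}.$$
By (8),
$$\frac1N\sum_{i\notin S_t\text{ good}}(g_i^\top b_{S_t})^2\le64\mu\,\mathbb E[\Phi(S_t)-\Phi(S_{t+1})\mid S_t].$$
After taking expectations and averaging over $t$, the right side telescopes to at most $64\mu/n'$.

For the variance, (8) and Sherman–Morrison give
$$\mathbb E\,\frac1N\sum_{i\notin S_t\text{ good}}g_i^\top M_{S_t}^{-1}g_i\le64\,\mathbb E\big[\mathbf 1_{i_{t+1}\notin S_t}\,g_{i_{t+1}}^\top M_{S_{t+1}}^{-1}g_{i_{t+1}}\big]\le\frac{64\,\mathbb E\,\mathrm{df}(S_{t+1})}{t+1}\le\frac{128d}{n'}.$$
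The middle inequality uses exchangeability of $i_1,\dots,i_{t+1}$. Summing the bracket over the $t+1$ positions counts each element of $S_{t+1}$ at most once.

Altogether, $\mathbb E[\mathrm{ER}\mid\Gamma]\lesssim(\sigma^2d+\mu)/n$, and $\mu\asymp\tau\psi$. ∎

### C.2 Lower Bound in Theorem 3.1

It suffices to prove the two terms separately.

**Variance.** Let the rows of $G$ be $\sqrt\tau e_1,\dots,\sqrt\tau e_d$, each repeated at least $\lfloor N/d\rfloor$ times. Take i.i.d. $\mathcal N(0,\sigma^2)$ noise. Let the first $d$ coordinates of $\theta_*$ be independent uniform signs times $\sigma\sqrt{d/(n\tau)}$, and let the others be zero. Then $\|\theta_*\|\le1$.

For any $S$, at least $d/2$ directions receive at most $2n/d$ labels. In each of them, the sufficient statistic is a unit-variance Gaussian with mean of magnitude at most $\sqrt2$. The Bayes squared error of that coordinate is therefore at least $c\sigma^2d/(n\tau)$. Each direction has weight at least $\tau/(2d)$ in $\Sigma$. Hence $\mathfrak R\gtrsim\sigma^2d/n$.

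**Bias: the instance.** The risk $\mathfrak R$ is nonincreasing in $m$, and $\psi=1$ for $m\le\lceil\sqrt d\rceil$. So we may assume $m\ge\sqrt d$, which gives $L\asymp\log d$.

Use the nodes of Appendix B with $\alpha=L^{-2}$. By (4), $\|\omega\|_1\le e^3$. For a small constant $c$, set
$$t=c\min\{m,d/L^2\}\asymp m\psi.$$
Let $A$ be diagonal with one zero entry, in coordinate $0$. For each $j\in[L]$, give it a block of $\lceil2t|\omega_j|/a_j+\sqrt m\rceil$ entries equal to $a_j$. Enlarge the last block, where $a_L=1$, by $J$ entries. Then
$$\dim A\le J+2e^3tL^2+o(d)\le d,\qquad\operatorname{tr}A\le J+2e^3t+o(m)\le2m.$$

An *ordinary* row is $A^{1/2}\xi'+A^{1/2}\xi$, with independent standard Gaussian $\xi',\xi$. Let $\nu_j$ be the squared norm of block $j$ of $A^{1/2}\xi'$. By the chi-squared tail bound, with probability $1-o(1)$ we have $\nu_j\ge t|\omega_j|$ for all $j$.

On this event, form a *special* row by rescaling block $j$ of $A^{1/2}\xi'$ to squared norm $\nu_j-t\omega_j$ and adding $\sqrt t\,e_0$. Off this event, leave the row unchanged. Since $\sum\omega_j=1$, both kinds of row have expected squared norm $2\operatorname{tr}A$.

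Let the first $10n$ rows of $G_0$ be independent ordinary rows, and make the one at a uniformly random position $i_*$ special. All later rows are zero. Set
$$G=\beta\,G_0\Xi/\sqrt r,\qquad\beta^2=\frac{N\tau}{400nm}.$$
Then $\operatorname{rank}G\le d$ and $\mathbb E\operatorname{tr}\Sigma\le\tau/10$. So $G\in\mathcal G(d,\tau)$ with probability at least $0.9$.

**Bias: the special row is missed.** Apply the reduction of Section B.2, and condition on $i_*$ and on the vector $\xi'$ of that row. Rotations within the blocks commute with $A$ and preserve the laws of $Z$ and $\xi$. After such a rotation and a relabeling of coordinates, the ordinary and special versions of the row are $g_\nu$ and $g_{\nu'}$ from Proposition B.1, with $\nu_0=0$.

Given $Z$, the sketches of the other nonzero rows are i.i.d. $\mathcal N(0,2W)$. So the joint law of $i_*$ and the sketch is within $m^{-2}$ of its law when all rows are ordinary. In that case $i_*$ is independent of $S$. It follows that
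$$\Pr[i_*\in S]\le0.1+m^{-2}.$$
By Markov's inequality, with probability at least $0.8-o(1)$ over the instance and $\Gamma$, the selector misses $i_*$ with conditional probability at least $1/2$.

**Bias: the cost of missing it.** Since $r\ge4d$, with probability $1-o(1)$ the smallest singular value of $\Xi/\sqrt r$ is at least $1/4$. Then some $\theta$ with $\|\theta\|\le1$ satisfies $\Xi\theta/\sqrt r=e_0/4$. The vector $G\theta$ equals $\beta\sqrt t/4$ at $i_*$ and vanishes elsewhere.

Take zero noise. If $i_*\notin S$, the targets $\theta$ and $-\theta$ give the same labels on $S$. For any learner, the average of the two excess risks is then at least
$$\theta^\top\Sigma\theta=\frac{\beta^2t}{16N}\asymp\frac{\tau\psi}n.$$

All the required events hold together with probability at least $0.7-o(1)$ over the instance and $\Gamma$. Hence some fixed $G\in\mathcal G(d,\tau)$ has worst-case conditional risk at least $c\tau\psi/n$ with probability greater than $0.1$ over $\Gamma$. This proves $\mathfrak R\gtrsim\tau\psi/n$. ∎
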